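# Dynamic b-Matching Without a Hierarchy

Claude

*Autonomous unpublished manuscript*

## Abstract

A b-matching is a set of edges that uses each node v at most b_v times. Bhattacharya, Gupta and Mohan [ESA 2017] maintain a (2 + ε)-approximate maximum b-matching under edge insertions and deletions in O(1/ε⁴) expected amortised update time. We give a short, self-contained proof of their theorem, and improve the update time to O(1/ε). The setting is theirs: the graph starts empty, the capacities are arbitrary but fixed, and the adversary is oblivious. Our algorithm keeps no hierarchical partition of the nodes. Its only subroutine looks at one edge and flips one biased coin.

## 1 Introduction

A dynamic matching algorithm keeps a large matching in an n-node graph while edges are inserted and deleted, spending as little time as possible per update. Onak and Rubinfeld [9] obtained a constant approximation in O(log² n) amortised time. Baswana, Gupta and Sen [2] maintained a maximal matching, and hence a 2-approximation, in O(log n) amortised time, and Solomon [10] reduced this to O(1). Assadi and Solomon [1] extended the last result to hypergraphs, and Blelloch and Brady [6] to parallel batches of updates. All these algorithms are randomised. They assume an *oblivious adversary*, who fixes the update sequence without seeing the random bits.

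In the b-matching problem, each node v of a simple graph G = (V, E) has a fixed integer capacity b_v ≥ 1. We seek a largest set of edges containing at most b_v edges at each node v. Bhattacharya, Henzinger and Italiano [5] maintained a constant approximation in O(log³ n) amortised time. Bhattacharya, Gupta and Mohan [4] then achieved ratio 2 + ε in O(1/ε⁴) expected amortised time.

**Our result.** We reprove the theorem of [4] with a better dependence on ε.

**Theorem 1.** *For every ε ∈ (0, 1) and all fixed capacities, there is a randomised algorithm that holds a (2 + ε)-approximate maximum b-matching after every update. Starting from the empty graph, and after O(n) initialisation, it handles any T updates chosen by an oblivious adversary in O(T/ε) expected time. The hidden constant does not depend on n or on the capacities.*

The approximation guarantee does not depend on the outcome of the random choices.

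**Our technique.** The algorithm of [4] arranges the nodes in O(log n) levels. It moves nodes up and down according to the sizes of their lower neighbourhoods, samples new partners from those neighbourhoods, and must repair nodes in a prescribed order. A node that moves down discards matched edges. The analysis pays for the discarded edges through a forest of charges among three kinds of epochs.

We use none of this machinery. Each matched edge gets an artificial weight, and each unmatched edge waits in a pile at one endpoint. A new edge is *offered* to the matching. We compute a weight t that is at least twice the total weight it would displace, and we accept the edge, with weight t, with probability 1/t. When a node has too few matched edges, the edges in its pile are offered again, in any order.

Every offer creates one unit of weight in expectation, so it suffices to bound the total weight created. Displacement destroys at most half of it, and the adversary deletes the rest. An offered edge that will outlive many other edges at its endpoint is paid for by their deletions. The remaining offers are few, because at any moment only k edges can be among the next k to be deleted at a node.

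Several ingredients have earlier sources.

- Paying for a random matched edge by the nearby deletions that precede its own goes back to [9, 2, 10].
- The notion of a deficient node, and the sharing of a deletion among b_v matched edges, come from [4].
- Setting edges aside and later reinserting them appears in [1, 6]. Displaced edges are bounded in aggregate in [6].
- Bernstein, Forster and Henzinger [3] use random promotions within the hierarchy of [2].
- Our displacement rule follows the streaming algorithm of Feigenbaum et al. [7], and our coin resembles Morris's approximate counter [8].

No result of these papers is used in the proof.

## 2 A Dynamic Algorithm for b-Matching

Fix δ ∈ (0, 1). Let M be the current b-matching, and let M_v be the set of its edges at v. A node v is *Full* if |M_v| = b_v, and *Deficient* if |M_v| < (1 − δ)b_v.

Each edge of M has a *weight* in {1, 4, 16, …}, which is assigned when it enters M. The *price* p(v) is the smallest weight in M_v if v is Full, and 0 otherwise. Each node v also keeps a *pile* P_v of unmatched edges incident on it. The algorithm restores one invariant after every update.

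**Invariant 2.** *Every unmatched edge lies in the pile of exactly one endpoint, and Deficient nodes have empty piles.*

**Theorem 3.** *Under Invariant 2, M is a 2/(1 − δ)-approximate maximum b-matching.*

*Proof.* Let U be the set of nodes that are not Deficient, and let M′ be the set of edges of M that touch U. In any b-matching, the number of edges touching U is at most

$$\sum_{v\in U} b_v \;\le\; \frac{1}{1-\delta}\sum_{v\in U}|M_v| \;\le\; \frac{2|M'|}{1-\delta}.$$

By the invariant, every edge of G that avoids U belongs to M ∖ M′. So the optimum is at most 2|M′|/(1 − δ) + |M ∖ M′| ≤ 2|M|/(1 − δ). ∎

**Theorem 4.** *Starting from the empty graph, the algorithm of Section 2.1 maintains a b-matching satisfying Invariant 2 in O(1/δ) expected amortised update time against an oblivious adversary.*

Theorem 1 follows by taking δ = ε/(2 + ε), for which 2/(1 − δ) = 2 + ε and 1/δ ≤ 3/ε.

When all capacities are 1, a node is Deficient exactly when it is unmatched, so M is a maximal matching. Taking δ = 1/2 therefore also gives the expected-time form of Solomon's theorem [10].

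### 2.1 Handling an update

Figures 1 and 2 give the whole algorithm. Ties and free choices are settled by any fixed deterministic rule.

```
01. If edge e is inserted, call OFFER(e).
02. If edge e is deleted, remove it from M or from its pile.
03. While some Deficient node x has a nonempty pile
04.     Take any edge f out of P_x and call OFFER(f).
```
**Figure 1.** Processing an update.

```
01. Let v be an endpoint of e of maximum price. Set t = max(1, 4p(v)).
02. With probability 1/t, accept:
03.     For each Full endpoint x of e,
            evict a lightest edge of M_x from M and put it in P_x.
04.     Add e to M with weight t.
05. Otherwise, reject: put e in P_v.
```
**Figure 2.** OFFER(e). We call v the *host* of the offer and t its *stake*.

An accepted edge has room at both endpoints, so M remains a b-matching. Every rejected or evicted edge enters a pile, so Invariant 2 holds when the While loop ends. Section 3 shows that the loop ends with probability 1.

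Two properties follow from the choice of t.

- **(A)** An accepted offer of stake t evicts at most two edges, each of weight at most t/4.
- **(B)** If an offer has stake t > 1, then t ≥ 4. Moreover, when the offer is made, its host v has b_v matched edges, each of weight at least t/4.

**Data structures.** Weights are stored by their exponents, and piles are doubly linked lists. Each M_v is split into buckets of equal weight, and the nonempty buckets form a doubly linked list in increasing order of weight. We also keep the sizes |M_v| and a list of the Deficient nodes with nonempty piles. Each edge has pointers to its list entries, and a hash table locates an edge named in a deletion in O(1) expected time.

Reading a price, removing an edge and adding an edge to a pile each take O(1) time. For t = 4^j, we flip the coin by reading up to 2j fair bits and rejecting at the first zero. Adding an accepted edge passes over at most j buckets at each endpoint. This takes O(j + 1) time and happens with probability 4^(−j). Hence **each offer takes O(1) expected time**, whatever happened before it.

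## 3 Bounding the Update Time

Fix a sequence of T updates. Append deletions of all remaining edges, which can only increase the running time. The graph now ends empty, and the number D of deletions equals the number of insertions, so D ≤ T. By Section 2.1, it suffices to show that the expected number of offers is O(D/δ).

To keep all quantities finite, fix an integer N and *freeze* the algorithm after its N-th offer. From then on it executes only Step 02 of Figure 1, doing nothing if the deleted edge is in neither M nor a pile. Our bound will not depend on N. A *moment* is a point of the execution between two operations, where an operation is Step 01, 02 or 04 of Figure 1.

**Epochs.** An *epoch* is one uninterrupted stay of an edge in M. Its weight is the stake of the offer that created it. An epoch is *natural* if it ends with the deletion of its edge, and *induced* if it ends with an eviction. Since the graph ends empty, every epoch is of one of these two kinds.

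**Short offers.** Let e be an edge currently incident on v. Its *lifetime at v* is the number of future deletions of edges incident on v, up to and including the next deletion of e. Lifetimes are determined by the update sequence and the current position in it, and the algorithm never uses them. They satisfy the following.

- **(C)** The lifetime of an edge does not increase while the edge is present. At any moment, the edges at v have distinct positive integer lifetimes at v.

An offer of e with host v and stake t is *short* if t > 1 and the lifetime of e at v is at most δb_v·t/32.

**Overview of the analysis.** We track four random variables:

- X, the number of offers;
- W, the total weight of all epochs;
- S, the total weight of the epochs created by short offers;
- R, the number of rejected short offers.

All four are bounded, since there are at most N offers and no stake exceeds 4^N. They are related by three lemmas. Only the first involves probability.

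**Lemma 5.** *E[X] = E[W] and E[S] ≤ (4/3)·E[R].*

*Proof.* For i ≤ N, condition on the execution before the coin of the i-th offer. As the update sequence is fixed, this determines whether an i-th offer occurs, its stake t, and whether it is short. If it occurs, it adds 1 to X and, in expectation, t·(1/t) = 1 to W. If it is short, then in expectation it adds 1 to S and 1 − 1/t ≥ 3/4 to R, by (B). Sum over i. ∎

**Lemma 6.** *In every execution, W ≤ 2S + (2 + 128/δ)·D.*

**Lemma 7.** *In every execution, R ≤ D + W/4.*

We prove these two lemmas in Sections 3.1 and 3.2, after deducing the theorem.

*Proof of Theorem 4.* Lemmas 5, 6 and 7 give

$$\mathbb E[W]\;\le\;\frac83\Big(D+\frac{\mathbb E[W]}{4}\Big)+\Big(2+\frac{128}{\delta}\Big)D\;=\;\frac23\,\mathbb E[W]+\Big(\frac{14}{3}+\frac{128}{\delta}\Big)D .$$

Thus E[X] = E[W] ≤ (14 + 384/δ)·D.

Now X is the minimum of N and the number of offers made by the unfrozen algorithm. Letting N → ∞, monotone convergence gives the same bound on the expectation of the latter number. In particular, the algorithm terminates with probability 1, and its expected running time is O(T/δ). ∎

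### 3.1 Natural and induced epochs: Proof of Lemma 6

By (A), creating an epoch of weight t ends induced epochs of total weight at most t/2. So the induced epochs weigh at most W/2 in total, and the natural epochs weigh at least W/2.

Just before an edge e is deleted, make the following payments. For each endpoint x of e, pay 32/(δb_x) to the epoch of every edge in M_x. If e is matched, pay a further 1 to its own epoch. Since |M_x| ≤ b_x, each deletion pays at most 1 + 64/δ.

Consider a natural epoch of weight t whose offer had host v and was not short. If t = 1, its own deletion pays it at least t. Otherwise its edge had lifetime greater than δb_v·t/32 at v when it was offered. The edge stays in M_v until it is deleted, so each deletion counted in that lifetime pays the epoch at least 32/(δb_v). Again the epoch receives at least t.

The other natural epochs weigh at most S in total. Therefore W/2 ≤ S + (1 + 64/δ)·D. ∎

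### 3.2 Rejected short offers: Proof of Lemma 7

A rejected short offer puts its edge in the pile of its host v. At most D of these stays in a pile end with the deletion of the edge. Each of the others ends in Step 04 of Figure 1, when v is Deficient. For each of the latter offers, let s be the first moment after it at which v is Deficient. The stay is still in progress at s. Group these offers by the pair (v, s). We show that the groups contain at most W/4 offers in total.

Fix a group (v, s), and choose in it an offer of largest stake t. The stays of all its offers are in progress at s, so they involve distinct edges. All these offers were short, so by (C) each of these edges has lifetime at most δb_v·t/32 at v at the moment s. These lifetimes are distinct positive integers. Hence

$$\text{the group contains at most } \delta b_v t/32 \text{ offers.}$$

By (B), when the chosen offer was made, v had b_v matched edges of weight at least t/4. At s it has fewer than (1 − δ)b_v matched edges. So more than δb_v of those b_v epochs ended between the chosen offer and s. Assign these ended epochs to the group. Their total weight is at least δb_v·t/4, which is at least 8 times the size of the group.

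Two groups (v, s) and (v, s′) with s < s′ are never assigned the same epoch. Indeed, v is Deficient at s, so by the definition of s′ every offer of the second group comes after s. The epochs assigned to the first group therefore end by s, and those assigned to the second end after s.

Thus each epoch is assigned to at most two groups, one for each endpoint of its edge. The sizes of the groups sum to at most 2W/8 = W/4. ∎

## References

1. S. Assadi and S. Solomon. Fully dynamic set cover via hypergraph maximal matching: An optimal approximation through a local approach. ESA 2021. arXiv:2105.06889.
2. S. Baswana, M. Gupta and S. Sen. Fully dynamic maximal matching in O(log n) update time. FOCS 2011. Corrected version in SIAM J. Comput., 2018.
3. A. Bernstein, S. Forster and M. Henzinger. A deamortization approach for dynamic spanner and dynamic maximal matching. SODA 2019. arXiv:1810.10932.
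4. S. Bhattacharya, M. Gupta and D. Mohan. Improved algorithm for dynamic b-matching. ESA 2017, LIPIcs 87, 15:1–15:13.
5. S. Bhattacharya, M. Henzinger and G. F. Italiano. Design of dynamic algorithms via primal-dual method. ICALP 2015. arXiv:1604.05337.
6. G. E. Blelloch and A. C. Brady. Parallel batch-dynamic maximal matching with constant work per update. arXiv:2503.09908, 2025.
7. J. Feigenbaum, S. Kannan, A. McGregor, S. Suri and J. Zhang. On graph problems in a semi-streaming model. Theoret. Comput. Sci. 348, 2005.
8. R. Morris. Counting large numbers of events in small registers. Commun. ACM 21(10), 1978.
9. K. Onak and R. Rubinfeld. Maintaining a large matching and a small vertex cover. STOC 2010.
10. S. Solomon. Fully dynamic maximal matching in constant update time. FOCS 2016. arXiv:1604.08491.
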